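\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Static versus Dynamic Feedback in the Global Stabilization of Dissipative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dissipative state-affine system of dimension $n$ that is locally stabilizable by state feedback is known to be globally stabilizable by a compensator with $n$ states. We ask whether these states are needed when the whole state is measured and controllers are continuous and time-invariant. We prove that a smooth homogeneous local Lyapunov function guarantees a global static stabilizer, for all dissipative systems that admit it, if and only if it is convex. We also give a planar polynomial system, locally stabilized by a linear feedback, for which every static feedback leaves an equilibrium on every large circle. For dissipative families with an unmeasured parameter and a common local feedback and Lyapunov function, we show that $n$ controller states still suffice, and that $\lfloor n/2\rfloor$ can be necessary among compensators whose rest points stay bounded for bounded measurements. The systems in our negative results are nonlinear in the input.
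\end{abstract}

{\small
Keywords: Dissipative systems, Dynamic feedback, Global stabilization, Compensator order, Convex Lyapunov functions, Topological obstructions
}

\section{Introduction}

Consider a state-affine control system
\begin{equation}\label{E:single}
\dot x=A(u)x+B(u),\qquad x\in\R^n,\quad u\in\R^m.
\end{equation}
As in \cite{source}, we call it \emph{dissipative} when $PA(u)+A(u)'P\leq0$ for one positive definite matrix $P$ and all $u$. Two trajectories driven by the same input then never move apart. Sacchelli, Brivadis, Andrieu, Serres and Gauthier \cite{source} proved that if such a system is locally stabilized by a state feedback and is detectable at the target, then feeding a Luenberger observer into the local law stabilizes it semi-globally, and globally if the gain is allowed to vary.

This result keeps some content when the whole state is measured \cite[Corollary~8]{source}. There is then nothing to estimate, and yet the $n$ states of the observer turn a local stabilizer into a global one. The same authors extended this local-to-global principle to weakly contractive systems \cite{weak}, again with $n$ controller states. A similar principle for homogeneous systems is in \cite{HM}. It is natural to ask whether these states are an artifact of the method. Does a global \emph{static} stabilizer always exist, and if not, how many states does it take?

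The available static designs come from the method of Jurdjevic and Quinn \cite{JQ}, which requires an additional invariance condition. A system covered by the dynamic principle but not by that method is asked for in \cite[Section~2.2]{weak}. For general nonlinear systems, it is classical that continuous static stabilizers may fail to exist \cite{SS,Coron}, that adding an integrator may help \cite{CP}, and that a local and a global law cannot always be united continuously \cite{Prieur}. Obstructions to dynamic feedback that come from the topology of the state space are studied in \cite{BK}, and the advantage of dynamic state feedback for families of linear systems in \cite{SHW,ZOS}. These works do not decide our question, in which the state space is $\R^n$, a local static stabilizer is given, and every input generates a nonexpansive flow.

In this paper, we show that the deciding property is the convexity of the local Lyapunov function. If it is convex, projecting the state on a sublevel set gives a global static stabilizer. Conversely, \emph{every} smooth homogeneous nonconvex function is the local Lyapunov function of a dissipative system, nonlinear in $u$, that is not even semi-globally stabilizable by continuous static feedback. So the dynamic extension in \cite{source,weak} cannot be removed.

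We then let the system depend on an unmeasured parameter, so that the controller can no longer contain a copy of the plant. Given a common local feedback and Lyapunov function, we show that the local-to-global principle survives, with $n$ controller states. In this setting the order $n$ is optimal up to a factor of about two, among continuous time-invariant compensators whose rest points stay bounded for bounded measurements.

Section~\ref{sec:main} contains the statements and Section~\ref{sec:proof} the proofs. Section~\ref{sec:ex} gives a polynomial counterexample, which can be read independently of the proofs, and an application.

\section{Main results}\label{sec:main}

\subsection{Problem statement}

Let $\Theta$ be a compact metric space, and let $A_\theta(u)\in\R^{n\times n}$ and $B_\theta(u)\in\R^n$ be continuous in $(\theta,u)\in\Theta\times\R^m$. We consider the family
\begin{equation}\label{E:family}
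\dot x=X_\theta(x,u):=A_\theta(u)x+B_\theta(u),
\end{equation}
where $x$ is measured and $\theta$ is not. When $\Theta$ is a point we recover \eqref{E:single} and speak of a \emph{single system}. We write $x\cdot y$ and $|x|$ for the Euclidean product and norm. A linear change of coordinates, which preserves convexity and homogeneity, reduces dissipativity with a common matrix $P$ to the following.

\begin{assum}[Dissipativity]\label{A:diss}
$A_\theta(u)+A_\theta(u)'\leq0$ for all $(\theta,u)\in\Theta\times\R^m$.
\end{assum}

\begin{assum}[Local stabilizability]\label{A:loc}
There exist $\lambda\in C^0(\R^n,\R^m)$, a positive definite and radially unbounded function $W\in C^1(\R^n)\cap C^\infty(\R^n\setminus\{0\})$, and $c>0$, such that the vector fields $f_\theta(z)=X_\theta(z,\lambda(z))$ vanish at $0$ and
\begin{equation}\label{E:lyap}
\nabla W(z)\cdot f_\theta(z)<0\qquad\text{whenever }\theta\in\Theta\text{ and }0<W(z)\leq c.
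\end{equation}
\end{assum}

We call $(\lambda,W)$ a \emph{local design}. For a single system, by Kurzweil's converse theorem \cite{Kurzweil}, Assumption~\ref{A:loc} only says that some continuous $\lambda$ is locally asymptotically stabilizing. By a \emph{smooth homogeneous function} we mean a positive definite $W$, of class $C^\infty$ outside $0$, such that $W(tx)=t^2W(x)$ for all $t\geq0$.

A \emph{compensator of order $k\geq0$} is a controller
\begin{equation}\label{E:comp}
u=\kappa(x,w),\qquad \dot w=v(x,w),\qquad w\in\R^k,
\end{equation}
with $\kappa$ and $v$ continuous. A \emph{static feedback} is a compensator of order $0$. The compensator is \emph{globally stabilizing} if, for each constant $\theta$, the origin of $\R^n\times\R^k$ is a globally asymptotically stable equilibrium of \eqref{E:family}, \eqref{E:comp}. Solutions need not be unique, and stability statements refer to all of them. The compensator is \emph{proper} if the set of rest points
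\[
\{(x,w)\mid v(x,w)=0,\ |x|\leq R\}
\]
is bounded for every $R>0$.

\subsection{Statement of the results}

The first theorem identifies the homogeneous Lyapunov functions for which the controller states can always be dispensed with.

\begin{thm}\label{T:static}
Let $n\geq2$ and let $W$ be a smooth homogeneous function on $\R^n$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $W$ is convex.
\item Every dissipative family that has a local design with Lyapunov function $W$ admits a globally stabilizing static feedback.
\item For every single dissipative system that has a local design with Lyapunov function $W$, and every $R>0$, some static feedback makes $0$ asymptotically stable with basin of attraction containing $\{|x|\leq R\}$.
\end{enumerate}
If $W$ is not convex, then \textup{(iii)} fails for a $C^\infty$ system with $m=n$ and $\lambda(x)=x$.
\end{thm}

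The second theorem shows that, for families, the worst-case order of a proper compensator grows linearly with $n$.

\begin{thm}\label{T:order}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every family satisfying Assumptions~\ref{A:diss} and~\ref{A:loc} admits a proper globally stabilizing compensator of order $n$. It remains globally stabilizing when $\theta$ is an arbitrary measurable function of time.
\item For every $n\geq2$, there is a family of $n+1$ systems of class $C^\infty$, satisfying Assumptions~\ref{A:diss} and~\ref{A:loc} with $m=n$ and $\lambda(x)=x$, for which every proper globally stabilizing compensator has order at least $\lfloor n/2\rfloor$.
\end{enumerate}
\end{thm}

\subsection{Discussion on the results}

\begin{rem}[on Theorem~\ref{T:static}]
The implication (i)$\Rightarrow$(ii) does not use homogeneity: it is enough that $\{W\leq c\}$ be convex (Lemma~\ref{L:proj}). In particular, a single dissipative system has a global static stabilizer as soon as its local closed loop is differentiable at $0$ with a Hurwitz Jacobian. The negative statement covers all continuous static laws, whether or not they are related to $\lambda$. For obstructions to the existence of convex Lyapunov functions, see \cite{JS}.
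\end{rem}

\begin{rem}[on properness]
Static feedbacks are proper, so this notion is no restriction in Theorem~\ref{T:static}. A compensator is proper if it is input-to-state stable with respect to the measurement $x$, or if its state always approaches a fixed compact set. The global compensators of \cite{source,weak} are of the latter kind. We do not know whether Theorem~\ref{T:order}(b) holds without properness.
\end{rem}

\begin{rem}[on the role of the controller states]
Let $z$ be a point of a small level set of $W$. The input $\lambda(z)$ is useful on the whole outer normal ray at $z$. If the level set is not convex, distinct points share the same normal, so a distant state has several candidate inputs. In our examples, a degree argument forces the controller to use all the candidates at its rest points. It must then tell them apart by means of $w$, and the Borsuk--Ulam theorem bounds the dimension that this takes.
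\end{rem}

\section{Proofs}\label{sec:proof}

Both positive results rest on the inequality
\begin{equation}\label{E:key}
(x-z)\cdot X_\theta(x,\lambda(z))\leq (x-z)\cdot f_\theta(z),
\end{equation}
which follows from Assumption~\ref{A:diss} because $X_\theta(x,\lambda(z))=f_\theta(z)+A_\theta(\lambda(z))(x-z)$. Both negative results are deduced from Lemma~\ref{L:obs}.

\subsection{A static feedback in the convex case}

Using the input attached to a nearest point is the idea of proximal aiming (see \cite{CLSS}). Convexity makes it continuous and dissipativity makes it global.

\begin{lem}\label{L:proj}
Under Assumptions~\ref{A:diss} and~\ref{A:loc}, suppose that $K=\{W\leq c\}$ is convex, and let $\Pi$ be the Euclidean projection on $K$. Then $u=\lambda(\Pi(x))$ is globally stabilizing, also for measurable $\theta(\cdot)$.
\end{lem}

\begin{proof}
By \eqref{E:lyap} and compactness, $\nabla W\neq0$ on $\partial K$, and there is $\gamma>0$ such that $\nabla W\cdot f_\theta\leq-\gamma|\nabla W|$ on $\partial K$ for all $\theta$. Let $d(x)=|x-\Pi(x)|$. The function $d^2/2$ is $C^1$, with gradient $x-\Pi(x)$. If $x\notin K$ and $z=\Pi(x)$, then $x-z=d(x)\nabla W(z)/|\nabla W(z)|$, and \eqref{E:key} gives $\dot d\leq-\gamma$. Hence every solution enters $K$ by time $d(x(0))/\gamma$ and never leaves it. In $K$ the closed loop is $\dot x=f_\theta(x)$, and \eqref{E:lyap} gives stability and convergence.
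\end{proof}

\subsection{A compensator of order $n$}

The observer of \cite{source} integrates the local closed loop, which is now unknown. We replace it by a gradient descent in $z$ of a joint Lyapunov function, and dominate the unknown term in the manner of \cite{CL}.

\begin{proof}[Proof of Theorem~\ref{T:order}\textup{(a)}]
On $\D=\{W<c\}$, set
\[
U=\frac{W}{c-W},\qquad
\omega(z)=\min_{\theta}\bigl(-\nabla U(z)\cdot f_\theta(z)\bigr),\qquad
F(z)=\max_\theta|f_\theta(z)|.
\]
The functions $\omega$ and $F$ are continuous and positive definite. With $\zeta=x-z-\nabla U(z)$, consider the controller with state $z\in\D$ given by
\begin{equation}\label{E:ctrl}
u=\lambda(z),\qquad
\dot z=\zeta+\frac{2F(z)^2}{2F(z)|\zeta|+\omega(z)}\,\zeta .
\end{equation}
The last term has norm at most $F(z)$, so it extends continuously by $0$ at $z=0$. The function $V(x,z)=U(z)+\frac12|x-z|^2$ is positive definite and has compact sublevel sets in $\R^n\times\D$. For $z\neq0$ and any $\theta$, \eqref{E:key} yields
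\begin{align*}
\dot V&\leq (x-z)\cdot f_\theta(z)-\zeta\cdot\dot z
=\nabla U(z)\cdot f_\theta(z)+\zeta\cdot f_\theta(z)-\zeta\cdot\dot z\\
&\leq-\omega-|\zeta|^2+\frac{F|\zeta|\,\omega}{2F|\zeta|+\omega}
\leq-\frac{\omega}{2}-|\zeta|^2 .
\end{align*}
The final bound also holds at $z=0$. It is negative definite and does not depend on $\theta$. So the origin is asymptotically stable with basin $\R^n\times\D$ for every measurable $\theta(\cdot)$.

The rest points of \eqref{E:ctrl} are given by $x=z+\nabla U(z)$. The set $\D$ is bounded, and $|\nabla U|=c|\nabla W|/(c-W)^2$ tends to infinity at $\partial\D$. Hence the rest points with $|x|\leq R$ form a compact subset of $\R^n\times\D$.

It remains to put \eqref{E:ctrl} in the form \eqref{E:comp}. Multiplying $-\nabla W$ by a suitable function, positive outside $0$, gives a smooth complete vector field on $\D$ for which $0$ is globally asymptotically stable. The basin of an asymptotically stable equilibrium is diffeomorphic to $\R^n$ \cite[Theorem~2.2]{Wilson}. We take $w=h(z)$, where $h:\D\to\R^n$ is a diffeomorphism with $h(0)=0$.
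\end{proof}

\subsection{A lower bound on the order}\label{sec:obs}

Let $n\geq2$, let $\Sph=\Sph^{n-1}$ be the unit sphere of $\R^n$, and let $W$ be a smooth homogeneous function. Define
\[
\nu:\Sph\to\Sph,\qquad \nu(a)=\frac{\nabla W(a)}{|\nabla W(a)|}.
\]
This is the Gauss map of any positive level set of $W$, parametrized radially.

A \emph{$j$-sphere of double points} of $\nu$ is a smooth map $\iota:\Sph^j\to\Sph$ such that, for all $e\in\Sph^j$,
\begin{equation}\label{E:double}
\iota(e)\neq\iota(-e),\qquad
\nu(\iota(e))=\nu(\iota(-e))=:q(e),\qquad
\diff\nu(\iota(e))\text{ is invertible}.
\end{equation}
Given such a map, let $O_e\subset\Sph$ be the open geodesic ball with center $\iota(e)$ and radius $r$. By compactness we can fix $r>0$ such that, for all $e$, the balls $O_e$ and $O_{-e}$ have disjoint closures and $\nu$ is injective on $\overline{O_e}$. Then there is $\eta\in(0,1)$ such that
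\begin{equation}\label{E:eta}
\nu(a)\cdot q(e)\leq1-\eta\qquad\text{for all }e\in\Sph^j,\ a\in\partial O_e .
\end{equation}

Let $\Theta$ be finite, and let $b_\theta:\Sph\to\R^n$ be smooth maps such that
\begin{align}
b_\theta(a)\cdot\nu(a)&<0&&\text{for all }\theta\in\Theta,\ a\in\Sph,\label{E:b1}\\
\max_\theta\, b_\theta(a)\cdot q(e)&>0&&\text{for all }e\in\Sph^j,\ a\in\partial O_e.\label{E:b2}
\end{align}
With $\hat u=u/|u|$, consider the family
\begin{equation}\label{E:hard}
\dot x=\exp(-1/|u|^2)\,\bigl(1-b_\theta(\hat u)\cdot x\bigr)\,b_\theta(\hat u),
\end{equation}
whose right-hand side is $0$ for $u=0$. It is state-affine and $C^\infty$, with
\[
A_\theta(u)=-\exp(-1/|u|^2)\,b_\theta(\hat u)b_\theta(\hat u)'\leq0,\qquad
B_\theta(u)=\exp(-1/|u|^2)\,b_\theta(\hat u).
\]
So it is dissipative. By \eqref{E:b1}, the feedback $\lambda(x)=x$ and the function $W$ form a local design.

\begin{lem}\label{L:obs}
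Under \eqref{E:double}, \eqref{E:b1} and \eqref{E:b2}, there exists $R>0$ with the following property. Suppose that a proper compensator of order $k$ is applied to \eqref{E:hard} and that, for each $\theta$, the origin is an asymptotically stable equilibrium and the only equilibrium with $|x|\leq R$. Then $k>j$.
\end{lem}

Step~1 below starts from the index of a stable equilibrium, as in \cite{KZ,Coron}. Step~3 adapts the double point obstruction to lifting a map to an embedding (see \cite{AM} and the references therein). We write $\deg_2$ for the degree modulo~$2$.

\begin{proof}
By compactness, there is $\gamma>0$ such that the left-hand side of \eqref{E:b1} is at most $-\gamma$ and that of \eqref{E:b2} is at least $\gamma$. Set $R=3/\gamma$. Let $(\kappa,v)$ be a compensator as in the statement, and write $\sigma=\kappa/|\kappa|$ wherever $\kappa\neq0$.

\medskip
\noindent\textbf{Step 1: all input directions are used.}
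We claim that there is a compact smooth $(n-1)$-manifold without boundary $\Sigma\subset\{|x|=R\}\times\R^k$ on which
\begin{equation}\label{E:side}
\kappa\neq0\qquad\text{and}\qquad b_\theta(\sigma)\cdot x<1\quad\text{for all }\theta,
\end{equation}
and such that $\sigma:\Sigma\to\Sph$ has odd degree.

Let $E=\{|x|\leq R\}\times\R^k$ and $N=\{v=0\}\cap E$. The set $N$ is compact by properness. Since the origin is an equilibrium and $b_\theta$ does not vanish, $\kappa$ and $v$ vanish at the origin. No other point of $N$ is an equilibrium for any $\theta$, so
\begin{equation}\label{E:noeq}
\kappa\neq0\quad\text{and}\quad b_\theta(\sigma)\cdot x\neq1\quad\text{for all }\theta,\qquad\text{on }N\setminus\{0\}.
\end{equation}

An asymptotically stable equilibrium has index $\pm1$ \cite[Theorem~52.1]{KZ}. This includes merely continuous fields, which are locally homotopic to the negative gradient of a smooth Lyapunov function \cite{Kurzweil}. Fix $\theta$. Near the origin the factor $1-b_\theta\cdot x$ is positive, so the closed loop has the same index as
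\[
(B_\theta\circ\kappa,v)=(B_\theta\times\mathrm{id})\circ(\kappa,v).
\]
Both maps in this composition have an isolated zero at the origin, and indices multiply. Hence $(\kappa,v)$ has odd index at the origin.

Let $\beta=\max_{\theta,a}|b_\theta(a)|$. Let $\mathcal G$ be the set of points of $E$ at which $|x|<1/\beta$ or \eqref{E:side} holds. It is open in $E$, it contains the origin, and \eqref{E:side} holds at each of its points where $\kappa\neq0$. By \eqref{E:noeq}, $N\cap\mathcal G$ is closed in $N$, hence compact. Choose a bounded set $\mathcal V$, open in $E$, with $N\cap\mathcal G\subset\mathcal V$ and $\overline{\mathcal V}\subset\mathcal G$. Choose also a closed ball $\Delta\subset\mathcal V\cap\{|x|<R\}$ centered at the origin. Then $v$ has no zero on the compact set $\overline{\mathcal V}\setminus\mathcal V$, and $(\kappa,v)$ has no zero on the compact set $\overline{\mathcal V}\setminus\operatorname{int}\Delta$.

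These two properties, and the degree of $(\kappa,v)$ on $\partial\Delta$, persist if $v$ is replaced by a smooth map $\tilde v$ that is close enough to it on $\overline{\mathcal V}$. By Sard's theorem, we may take $0$ to be a regular value of $\tilde v$ and of its restrictions to $\partial\Delta$ and to $\{|x|=R\}$. Then
\[
M=\{\tilde v=0\}\cap(\mathcal V\setminus\operatorname{int}\Delta)
\]
is a compact $n$-manifold on which \eqref{E:side} holds. Its boundary is the disjoint union of $\Sigma_0=M\cap\partial\Delta$ and $\Sigma=M\cap\{|x|=R\}$.

Modulo $2$, the degree of $\sigma$ on $\Sigma_0$ equals that of $(\kappa,\tilde v)/|(\kappa,\tilde v)|$ on $\partial\Delta$. Indeed, after smoothing $\kappa$, a regular value $a$ of the first map gives a regular value $(a,0)$ of the second, with the same preimages. This degree is odd. Since $\sigma$ is continuous on $M$, its degree on $\Sigma$ is odd as well, which proves the claim.

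\medskip
\noindent\textbf{Step 2: both candidates occur over the same state.}
Define $p:\Sigma\to\Sph$ by $p(x,w)=x/R$, and set $\Sigma_e=\Sigma\cap\sigma^{-1}(O_e)$. We claim that, for all $e\in\Sph^j$,
\begin{equation}\label{E:localdeg}
p\neq q(e)\ \text{ on }\Sigma\cap\sigma^{-1}(\partial O_e),\qquad
\deg_2(p,\Sigma_e,q(e))=1 .
\end{equation}
For $t\in[0,1]$, let $p_t=(1-t)p+t\,\nu\circ\sigma$. By \eqref{E:side} and the choice of $\gamma$ and $R$,
\begin{equation}\label{E:homot}
b_\theta(\sigma)\cdot p_t\leq\gamma\Bigl(\frac13-t\Bigr)\qquad\text{for all }\theta .
\end{equation}
The vector $p_t$ can vanish only for $t=1/2$, and \eqref{E:homot} excludes this. Suppose next that $p_t=\mu q(e)$, with $\mu>0$, at a point where $\sigma\in\partial O_e$. Maximizing \eqref{E:homot} over $\theta$ gives $\mu+t\leq1/3$. But $\mu=|p_t|\geq1-2t$, so $1\leq\mu+2t\leq2/3$, a contradiction.

Therefore the homotopy $p_t/|p_t|$ avoids $q(e)$ on $\Sigma\cap\sigma^{-1}(\partial O_e)$, which contains the boundary of $\Sigma_e$. The point $\iota(e)$ is the only preimage of $q(e)$ under $\nu$ in $O_e$, and $\nu$ is a local diffeomorphism there. Hence
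\[
\deg_2(p,\Sigma_e,q(e))=\deg_2(\nu\circ\sigma,\Sigma_e,q(e))=\deg_2(\sigma,\Sigma,\iota(e))=1 .
\]

\medskip
\noindent\textbf{Step 3: the controller state separates the candidates.}
Consider the open subset of $\Sph^j\times\Sigma\times\Sigma$
\[
\mathcal P=\bigl\{(e,s_1,s_2)\ \big|\ s_1\in\Sigma_e,\ s_2\in\Sigma_{-e},\ p(s_1)\cdot q(e)>0,\ p(s_2)\cdot q(e)>0\bigr\}.
\]
It has dimension $j+2(n-1)$. Since $q$ is even, it carries the free involution $(e,s_1,s_2)\mapsto(-e,s_2,s_1)$. This involution lifts to the vector bundle with fiber $q(e)^\perp\times q(e)^\perp$ by exchanging the factors. The orthogonal projections of $p(s_1)$ and $p(s_2)$ on $q(e)^\perp$ define a smooth equivariant section $\Psi$ of this bundle. Its zero set
\[
Z=\{(e,s_1,s_2)\in\mathcal P\mid p(s_1)=p(s_2)=q(e)\}
\]
is compact by the first part of \eqref{E:localdeg}. On $Z$, the points $s_1$ and $s_2$ have the same $x$-component, and they are distinct because $O_e\cap O_{-e}$ is empty. So their $w$-components satisfy
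\begin{equation}\label{E:sep}
w(s_1)-w(s_2)\neq0 .
\end{equation}

Working on the quotient by the involution, perturb $\Psi$ in a small compact neighborhood of $Z$ into an equivariant section transverse to zero. Its zero set $T$ is a compact $j$-manifold without boundary, with a free involution, on which \eqref{E:sep} still holds. Over a regular value $e$ of the projection $T\to\Sph^j$, the number of points of $T$ is, modulo $2$, the degree of $\Psi(e,\cdot,\cdot)$ at $0$. By \eqref{E:localdeg}, this is
\[
\deg_2(p,\Sigma_e,q(e))\,\deg_2(p,\Sigma_{-e},q(-e))=1 .
\]
Thus the induced map from the quotient $\overline T$ of $T$ to $\RP^j$ has odd degree. The class $\xi\in H^1(\overline T;\mathbb Z/2)$ of the double cover $T\to\overline T$ is the pullback of the class of $\Sph^j\to\RP^j$, so $\xi^j\neq0$.

In particular $T$ is not empty, so \eqref{E:sep} gives $k\geq1$. Normalizing \eqref{E:sep} gives an equivariant map $T\to\Sph^{k-1}$. So $\xi$ is also pulled back from $\RP^{k-1}$, and $\xi^k=0$. We conclude that $k>j$.
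\end{proof}

\subsection{Convexity is necessary}

\begin{proof}[Proof of Theorem~\ref{T:static}]
Lemma~\ref{L:proj} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Suppose that $W$ is not convex. By homogeneity, $\{W\leq1\}$ is not convex.

The theorem of Chern and Lashof \cite[Theorem~3]{ChL}, due to Fenchel for curves, states that a closed connected hypersurface of $\R^n$ is convex if the integral of the absolute Jacobian of its Gauss map equals the volume of $\Sph$. The map $\nu$ is onto. If each of its regular values had only one preimage, this equality would hold for $\{W=1\}$, by Sard's theorem and the area formula. Hence some regular value $q$ of $\nu$ has two distinct preimages. They form a $0$-sphere of double points.

With $\eta$ as in \eqref{E:eta}, let $\Theta$ be a point and set
\[
b(a)=q-(1+\eta)\nu(a).
\]
Then $b\cdot\nu\leq-\eta$ on $\Sph$, and $b\cdot q\geq1-(1+\eta)(1-\eta)>0$ on $\partial O_{\pm1}$. So \eqref{E:b1} and \eqref{E:b2} hold. Apply Lemma~\ref{L:obs} with $j=0$ to the single system \eqref{E:hard}. Every static feedback that makes $0$ asymptotically stable leaves another equilibrium in $\{|x|\leq R\}$. Hence (iii) fails.
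\end{proof}

\subsection{A large sphere of double points}

\begin{lem}\label{L:gauss}
If $j\geq0$ and $n\geq2j+2$, there is a smooth homogeneous function $W$ on $\R^n$ whose Gauss map has a $j$-sphere of double points.
\end{lem}

\begin{proof}
We start from the classical embedding of $\RP^j$ by polynomial multiplication. Identify $e\in\Sph^j$ with a real polynomial of degree at most $j$, so that $e^2\in\R^{2j+1}\subset\R^n$, and set $q(e)=e^2/|e^2|$. Real polynomials form an integral domain. So $q(e)=q(\tilde e)$ only if $\tilde e=\pm e$, and the derivative $2eh$ of $e^2$ in a direction $h$ is a multiple of $e^2$ only if $h\in\R e$. Thus $q$ induces an embedding of $\RP^j$ in $\Sph$.

The normal bundle of this embedding has rank $n-1-j>j$. Its tensor product with the tautological line bundle therefore has a nowhere vanishing section. In other words, there is a smooth map $g:\Sph^j\to\Sph$ such that
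\[
g(-e)=-g(e),\qquad g\cdot q=0,\qquad g\cdot\diff q=0 .
\]
Differentiating $|q|^2=|g|^2=1$ and $g\cdot q=0$ gives $q\cdot\diff q=g\cdot\diff g=q\cdot\diff g=0$. Set
\[
\iota=q\cos\eps+g\sin\eps,\qquad \tau=-q\sin\eps+g\cos\eps .
\]
For small $\eps>0$, the map $\iota$ is an embedding of $\Sph^j$ in $\Sph$, by the tubular neighborhood theorem, and
\begin{equation}\label{E:pos}
\diff q(h)\cdot\diff\iota(h)>0\qquad\text{for all nonzero vectors $h$ tangent to }\Sph^j .
\end{equation}
Fix such an $\eps$ and let $L=\iota(\Sph^j)$. Both $q$ and $\tau$ are orthogonal to the tangent spaces of $L$, and $\tau(e)$ is tangent to $\Sph$ at $\iota(e)$. So there is $\psi\in C^\infty(\Sph)$ with $\psi=0$ and $\nabla\psi=-\tau\tan\eps$ along $L$. Let $\chi\in C^\infty(\Sph)$ coincide near $L$ with the squared distance to $L$. For $\Lambda\geq0$, define
\[
W_\Lambda(x)=\tfrac12|x|^2\exp\bigl(2\psi(\hat x)+2\Lambda\chi(\hat x)\bigr),\qquad \hat x=x/|x| .
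\]
Then
\begin{equation}\label{E:grad}
\nabla W_\Lambda(\iota(e))=\iota(e)-\tau(e)\tan\eps=\frac{q(e)}{\cos\eps}.
\end{equation}
Hence the first two conditions in \eqref{E:double} hold for all $\Lambda$.

At $a=\iota(e)$, the Hessian of $W_\Lambda$ is $\nabla^2W_0(a)+\Lambda H_a$, where $H_a$ is the Hessian of $x\mapsto\chi(\hat x)$. The form $H_a$ is positive semidefinite with kernel $T_aL\oplus\R a$. Since $T_aL\subset q(e)^\perp$ and $a\notin q(e)^\perp$, its restriction to $q(e)^\perp$ has kernel $T_aL$. On $T_aL$ the form $\nabla^2W_0(a)$ is positive definite, as one sees by differentiating \eqref{E:grad} and using \eqref{E:pos}. By compactness, for $\Lambda$ large, $\nabla^2W_\Lambda(\iota(e))$ is positive definite on $q(e)^\perp$ for all $e$. The level set $\{W_\Lambda=1/2\}$ then has a definite second fundamental form along $L$, which is the third condition in \eqref{E:double}.
\end{proof}

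\begin{proof}[Proof of Theorem~\ref{T:order}\textup{(b)}]
Let $j=\lfloor n/2\rfloor-1$. Take $W$ from Lemma~\ref{L:gauss} and $\eta$ from \eqref{E:eta}. Let $\Theta\subset\R^n$ consist of the $n+1$ vertices of a simplex that contains the unit ball, so that $\max_\theta\theta\cdot y\geq|y|$ for all $y\in\R^n$. Set
\[
b_\theta(a)=\theta-\bigl(\theta\cdot\nu(a)+\eta\bigr)\nu(a).
\]
Then $b_\theta\cdot\nu=-\eta$, which gives \eqref{E:b1}. For $a\in\partial O_e$ and $t=\nu(a)\cdot q(e)\in[-1,1-\eta]$,
\[
\max_\theta\, b_\theta(a)\cdot q(e)\geq|q(e)-t\nu(a)|-\eta t=\sqrt{1-t^2}-\eta t .
\]
This is positive if $t\leq0$, and at least $\sqrt\eta-\eta>0$ if $t>0$. So \eqref{E:b2} holds. A globally stabilizing compensator leaves no equilibrium other than the origin. If it is proper, Lemma~\ref{L:obs} applied to \eqref{E:hard} gives $k\geq j+1=\lfloor n/2\rfloor$.
\end{proof}

\section{Examples and applications}\label{sec:ex}

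The systems \eqref{E:hard} are flat at $u=0$. Our first example shows that the failure of static feedback is not due to flatness.

\begin{exmp}[A planar polynomial system]\label{ex:poly}
Identify $\R^2$ with $\mathbb C$, keep the dot for the real scalar product, and let $b(u)=-u\,(|u|^2+6\mathrm i\,u_1u_2)^2$. Consider
\begin{equation}\label{E:poly}
\dot x=\Bigl(10|u|^6-(1+|u|^2)\,b(u)\cdot x\Bigr)\,b(u).
\end{equation}
This system is polynomial, and it is dissipative because $A(u)=-(1+|u|^2)b(u)b(u)'$. For $u=r\mathrm e^{\mathrm i\varphi}$, we have $b(u)=-r^5\mathrm e^{\mathrm i\varphi}(1+3\mathrm i\sin2\varphi)^2$. So $|b(u)|\geq r^5$, and an argument of $b(u)$ is
\[
\alpha(\varphi)=\pi+\varphi+2\arctan(3\sin2\varphi).
\]

\emph{The feedback $u=x$ is locally asymptotically stabilizing.}
Along $\dot x=b(x)$, in polar coordinates,
\[
\dot r=r^5(9\sin^22\varphi-1),\qquad \dot\varphi=-6r^4\sin2\varphi .
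\]
So $W=r^2\exp(3\sin^2\varphi)$ satisfies $\nabla W\cdot b=-2r^4W$. Moreover $b(x)\cdot x\leq8r^6$, so for $u=x$ the scalar factor in \eqref{E:poly} is at least $r^6(2-8r^2)$. It is positive for $0<r<1/2$, which proves the assertion. By \cite{source,weak} or by Theorem~\ref{T:order}(a), the system is therefore globally stabilizable with two controller states.

\emph{Every continuous static feedback $\kappa$ leaves an equilibrium on every circle $|x|=R$ with $R\geq36$.}
Suppose that there is none on such a circle, and parametrize the circle by $x=R\mathrm e^{\mathrm it}$, $t\in\R$. Then $\kappa$ does not vanish on it. Let $\varphi(t)$ be a continuous argument of $\kappa(R\mathrm e^{\mathrm it})$, and let $\vartheta(t)=\alpha(\varphi(t))-t$ be the angle from $x$ to $b(\kappa(x))$. The scalar factor in \eqref{E:poly} does not vanish either, that is,
\[
\cos\vartheta(t)\neq\frac{10|\kappa|^6}{R(1+|\kappa|^2)|b(\kappa)|}\qquad\text{for all }t .
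\]
The right-hand side lies in $(0,5/R]$. By continuity, either $\cos\vartheta>0$ for all $t$, or $\cos\vartheta<5/R$ for all $t$. In both cases $\vartheta$ stays in an interval of length $\pi+2\arcsin(5/R)$. In particular $\varphi(t)-t$ is bounded, so there are $t_1<t_2$ with $\varphi(t_1)=\pi/4$ and $\varphi(t_2)=3\pi/4$. Then
\[
\vartheta(t_1)-\vartheta(t_2)>\alpha\Bigl(\frac\pi4\Bigr)-\alpha\Bigl(\frac{3\pi}4\Bigr)
=4\arctan3-\frac\pi2=\pi+2\arcsin\frac{\sqrt2}{10}.
\]
Since $5/36<\sqrt2/10$, this is a contradiction.

Appending the equations $\dot y=-y$, $y\in\R^{n-2}$, gives a polynomial example without a global static stabilizer in every dimension $n\geq2$. These systems satisfy the hypotheses of \cite[Theorem~4]{weak}. They answer the question of \cite[Section~2.2]{weak} in a strong form, since they defeat all continuous static designs, including that of Jurdjevic and Quinn.
\end{exmp}

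\begin{exmp}[Harmonic oscillator with unknown frequency]
Take the oscillator of \cite[Section~4]{source}, and replace its frequency by an unmeasured signal $\theta(t)$, measurable with values in a compact interval $\Theta\subset(0,+\infty)$:
\[
\dot x_1=-(\theta+u)x_2+u,\qquad \dot x_2=(\theta+u)x_1 .
\]
This family is dissipative. For $\lambda(x)=-x_1$ and $W=\frac12|x|^2+\eps x_1x_2$,
\[
\nabla W\cdot f_\theta=-(1-\eps\theta)x_1^2-\eps x_1x_2-\eps\theta x_2^2+O(|x|^3).
\]
For small $\eps>0$, the function $W$ is positive definite and convex, and the quadratic part above is negative definite uniformly in $\theta\in\Theta$. Let $\Pi$ be the projection on a small ellipse $\{W\leq c\}$. By Lemma~\ref{L:proj}, the static feedback $u=\lambda(\Pi(x))$ is globally stabilizing for all such signals $\theta(\cdot)$. It is Lipschitz, it equals $\lambda$ near the origin, and its amplitude tends to $0$ with $c$.
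\end{exmp}

\section{Conclusion}

In the passage from local to global stabilization of dissipative systems, controller states can be indispensable even though the whole state is measured. Among smooth homogeneous local Lyapunov functions, exactly the convex ones always allow a continuous static law. For families with a common local design, the worst-case order of a proper compensator lies between $\lfloor n/2\rfloor$ and $n$.

Our results leave open the exact order in this range. For a single system they only place the worst-case order between $1$ and $n$. Finally, our counterexamples use a nonlinear dependence on the input, and we do not know whether a locally stabilizable dissipative bilinear system always has a global static stabilizer.

\begin{thebibliography}{99}\small

\bibitem{AM} P.~M. Akhmetiev and S.~A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520.

\bibitem{weak} V.~Andrieu, L.~Brivadis, J.-P. Gauthier, L.~Sacchelli, and U.~Serres. From local to global asymptotic stabilizability for weakly contractive control systems. arXiv:2005.09872, version of May 2020.

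\bibitem{BK} M.-A. Belabbas and J.~Ko. Dynamic global feedback stabilization: why do the twist? arXiv:2404.18380, 2024.

\bibitem{ChL} S.-S. Chern and R.~K. Lashof. On the total curvature of immersed manifolds. \emph{Amer. J. Math.}, 79:306--318, 1957.

\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automat. Control}, 42:1394--1407, 1997.

\bibitem{CL} M.~Corless and G.~Leitmann. Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems. \emph{IEEE Trans. Automat. Control}, 26:1139--1144, 1981.

\bibitem{Coron} J.-M. Coron. A necessary condition for feedback stabilization. \emph{Systems Control Lett.}, 14:227--232, 1990.

\bibitem{CP} J.-M. Coron and L.~Praly. Adding an integrator for the stabilization problem. \emph{Systems Control Lett.}, 17:89--104, 1991.

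\bibitem{HM} H.~Hammouri and J.-C. Marqu\`es. Two global stabilizability results for homogeneous systems from a local stabilizability assumption. \emph{IEEE Trans. Automat. Control}, 54:2239--2244, 2009.

\bibitem{JS} W.~Jongeneel and R.~Schwan. On continuation and convex Lyapunov functions. arXiv:2301.05932, 2023.

\bibitem{JQ} V.~Jurdjevic and J.~P. Quinn. Controllability and stability. \emph{J. Differential Equations}, 28:381--389, 1978.

\bibitem{KZ} M.~A. Krasnosel'ski\u{\i} and P.~P. Zabre\u{\i}ko. \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.

\bibitem{Kurzweil} J.~Kurzweil. On the inversion of Lyapunov's second theorem on stability of motion. \emph{Amer. Math. Soc. Transl. (2)}, 24:19--77, 1963.

\bibitem{Prieur} C.~Prieur. Uniting local and global controllers with robustness to vanishing noise. \emph{Math. Control Signals Systems}, 14:143--172, 2001.

\bibitem{source} L.~Sacchelli, L.~Brivadis, V.~Andrieu, U.~Serres, and J.-P. Gauthier. Dynamic output feedback stabilization of non-uniformly observable dissipative systems. arXiv:1911.07595, 2019.

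\bibitem{SHW} A.~Shakouri, M.~Heidema, and H.~J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

\bibitem{SS} E.~D. Sontag and H.~J. Sussmann. Remarks on continuous feedback. In \emph{Proc. 19th IEEE Conf. on Decision and Control}, pages 916--921, 1980.

\bibitem{Wilson} F.~W. Wilson. The structure of the level surfaces of a Lyapunov function. \emph{J. Differential Equations}, 3:323--329, 1967.

\bibitem{ZOS} X.~Zeng, N.~Ozay, and M.~Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.

\end{thebibliography}

\end{document}
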